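# The Synaptic Precision of Permitted Sets in Symmetric Threshold-Linear Networks

Claude

*Autonomous unpublished manuscript*

A symmetric threshold-linear network stores memories as permitted sets, the groups of neurons that can be stably active together. We determine how precise its synapses must be, in the worst case, to store a given family of permitted sets exactly.

For n neurons, n^{Θ(n²)} bits per synapse are necessary and sufficient. If permitted sets have at most k neurons, where k exceeds an absolute constant, the answer is k^{Θ(n²)} bits. The lower bound holds against all symmetric networks, although the hard families are stored by purely inhibitory ones. Every symmetric network storing such a family has a forbidden set whose instability, relative to the diagonal of the network matrix, is at most 2^{−k^{Ω(n²)}}. We also show that deciding whether a family can be stored by a symmetric network is complete for the existential theory of the reals.

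## 1 Introduction

Hahnloser, Seung, and Slotine (2003) proposed that the memories of a symmetric threshold-linear network are its permitted sets. Their third theorem says that these sets form a hereditary family: every subset of a member is a member. A family of sets is a finite object, so one might expect that any family that can be stored at all can be stored with synapses of moderate precision.

Earlier results support this expectation. Families defined by forbidden pairs need only two synaptic values (Xie, Hahnloser, & Seung, 2002). Curto, Degeratu, and Itskov (2013) described permitted sets through distance geometry and stored further families, including skeleta of clique complexes, using real synaptic strengths. For a binary threshold neuron, Θ(n log n) bits per weight are necessary and sufficient (Håstad, 1994). The fixed points of a binary Hopfield network are specified by linear inequalities, so polynomially many bits suffice there too. On the algebraic side, Boege, Selover, and Zubkov (2024) studied which sign patterns the principal minors of a symmetric matrix can have. We know of no earlier superpolynomial lower bound on the precision needed for permitted sets.

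We prove three theorems. The first gives, for every sufficiently large k ≤ n, a family of sets of at most k neurons that can be stored, but only with k^{Ω(n²)} bits in some synapse. The second shows that k^{O(n²)} bits always suffice. The third, in the appendix, shows that recognizing the storable families is ∃ℝ-complete. Unless P = NP, therefore, no efficiently checkable condition can be added to heredity to characterize them.

Exponential bit lengths are known in geometry. In the wake of Mnëv's (1988) universality theorem, Goodman, Pollack, and Sturmfels (1989) used repeated squaring to obtain configurations of n points that need 2^{Ω(n)} bits. Our problem has two additional difficulties. First, a forbidden set does not reveal the direction in which it is unstable, and no family forces an exact equation among the weights. Sections 3 and 4 deal with this. Second, to reach the upper bound, a constant fraction of all synapses must each contribute, on average, a factor k^{Ω(1)} to the bit length. Section 5 achieves this by placing the ill-conditioned matrices of Alon and Vũ (1997) on the induced matchings of Alon, Moitra, and Sudakov (2012).

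## 2 Network Equations and Storage Precision

The dynamics are

$$\dot x+x=[Wx+b]^+, \tag{2.1}$$

with W symmetric. Write A = I − W, and let A_S be the principal submatrix on a set S of neurons. We take the spectral criterion of Hahnloser et al. (2003) as our definition.

**Definition 1.** *A set S is permitted if A_S is positive semidefinite, and forbidden otherwise. A network stores a family Δ if its permitted sets are exactly the members of Δ. It is convergent if xᵀAx > 0 for all nonzero x ≥ 0. It is inhibitory if W_ii = 0 and W_ij < 0 for i ≠ j.*

By the first theorem of Hahnloser et al. (2003), the convergent networks are those that reach a steady state for every input and initial condition. Inhibitory networks are convergent. The *bit length* of a rational weight is the number of binary digits in its numerator and denominator.

**Theorem 1.** *There are absolute constants c₀ > 0 and k₀ with the following property. For k₀ ≤ k ≤ n, some inhibitory symmetric network on n neurons stores a family Δ of sets of size at most k such that, for every symmetric network storing Δ:*

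1. *Some forbidden set S satisfies $0>\lambda_{\min}(A_S)\ge-2^{-k^{c_0n^2}}\max_iA_{ii}$.*
2. *If the weights are rational, one of them has bit length at least $k^{c_0n^2}$.*

The proof occupies sections 3 to 5. The bound is optimal apart from the value of c₀.

**Theorem 2.** *Let 2 ≤ k ≤ n. Suppose that a symmetric network on n neurons stores a family Δ of sets of size at most k. Then Δ is stored by a symmetric network with rational weights of bit length $k^{O(n^2)}$. This network can be taken convergent, or inhibitory, if the original one is.*

**Proof.** Adding a small positive multiple of I to A preserves Δ and makes all permitted submatrices positive definite. Rescale rows and columns so that the diagonal entries are ±1. Consider the following inequalities in the off-diagonal entries: det A_S > 0 for S ∈ Δ, and det A_S < 0 for minimal forbidden S. In the inhibitory case, add A_ij > 0. By interlacing, A satisfies these inequalities. By Sylvester's criterion, every solution stores Δ, with positive definite permitted submatrices.

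We use a result of Basu, Pollack, and Roy (1996). For any system of strict polynomial inequalities of degree at most d in r variables, with τ-bit integer coefficients, each connected component of the solution set contains a rational point of bit length τd^{O(r)}. Here d ≤ k + 1, r ≤ n², and τ = O(k log k).

It remains to see that convergence is constant on a component. The minimum of xᵀAx over the standard simplex is continuous in A. If it were zero, at a point with support S, then A_S would be positive semidefinite and singular, which is excluded. ∎

## 3 Angles and Forbidden Triples

We will prescribe the status of some sets and leave the others open.

**Definition 2.** *A specification marks certain sets of at least three neurons as permitted or forbidden. A link is a pair contained in a marked set. A solution is a symmetric matrix C with unit diagonal such that |C_uv| < 1 on links, C_S is positive definite if S is marked permitted, and C_S has a negative eigenvalue if S is marked forbidden.*

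One extra neuron, called 0, turns a solution into an inhibitory network. Reset C_uv = 2 on all pairs that are not links, and put

$$A_{00}=1,\qquad A_{0u}=\sqrt{2/3},\qquad A_{uv}=\tfrac23+\tfrac13C_{uv}. \tag{3.1}$$

The Schur complement at neuron 0 is C/3. Hence this network *respects* the specification, in the following sense: S ∪ {0} is permitted when S is a singleton, a link, or marked permitted, and it is forbidden when S is marked forbidden. Moreover, the neurons other than 0 in any permitted set are pairwise linked.

**Lemma 1.** *Suppose that a symmetric network respects a specification that has a forbidden mark. Then max A_ii > 0. Normalize this maximum to 1, and suppose that λ_min(A_S) ≤ −μ for all forbidden S, where 0 < μ ≤ 1. Then the specification has a solution with 1 − |C_uv| ≥ μ/3 on every link.*

**Proof.** The diagonal is nonnegative. If it vanished, permitted pairs would have zero entries, so no forbidden set could have all its pairs permitted.

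Take the Schur complement of A + μI/2 at neuron 0. Its diagonal lies in [μ/2, 3/2]. Its submatrix on S has smallest eigenvalue at least μ/2 if S ∪ {0} is permitted, and has a negative eigenvalue otherwise. Rescale it to unit diagonal. ∎

The *angle* of a link is θ(u,v) = arccos C_uv ∈ (0,π). *Switching* a neuron negates its row and column. This preserves solutions and replaces each angle θ at that neuron by π − θ.

A triple with angles α, β, γ and perimeter 2ρ has determinant 4 sin ρ sin(ρ−α) sin(ρ−β) sin(ρ−γ). It is positive definite exactly when

$$\alpha<\beta+\gamma,\quad \beta<\alpha+\gamma,\quad\gamma<\alpha+\beta,\quad\alpha+\beta+\gamma<2\pi. \tag{3.2}$$

It has a negative eigenvalue exactly when one of these inequalities is strictly reversed. At most one can fail, and switching permutes the four transitively.

A forbidden triple {u,v,w} therefore has signs χ_u, χ_v, χ_w, unique up to a common factor, such that switching by χ makes its perimeter exceed 2π. Put σ(uv;w) = χ_uχ_v. The product of σ over the three sides is 1. The value 1 means that θ(u,v) > θ(u,w) + θ(v,w), possibly after switching w. The value −1 means that θ(u,v) < |θ(u,w) − θ(v,w)|.

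**Lemma 2.** *If {u,v,w} and {u,v,w′} are marked forbidden, and {u,w,w′} and {v,w,w′} are marked permitted, then σ(uv;w) = σ(uv;w′) in every solution.*

**Proof.** Suppose that σ(uv;w) = 1, and switch w accordingly. Then

$$|\theta(u,w')-\theta(v,w')|\le|\theta(u,w')-\theta(w,w')|+|\theta(w,w')-\theta(v,w')|\le\theta(u,w)+\theta(v,w)<\theta(u,v).$$

So σ(uv;w′) ≠ −1. The roles of w and w′ are symmetric. ∎

We now construct a *ruler*, which forces one angle to be much smaller than another. Fix an integer K ≥ 100. Let m = K + 3 and J = {1,…,K} ∪ {K+5,…,2K+4}. Consider the following triples of points on the real line, which we call triangles:

$$\{-j,j,j+1\},\ \{-j-1,-j,j+1\}\quad(1\le j\le 2K+4),\qquad \{j,j+\tfrac12,j+1\}\quad(j\in J).$$

Triangles of the last kind are *ears*. The triangles can be ordered so that each after the first consists of an earlier side and a new point. Every point lies in at most five triangles. Neither m nor −m shares a triangle with a point of an ear. Let κ_T be +1 on the longest side of a triangle T, and −1 on the other two sides.

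Each point a has 33 neurons a₁,…,a₃₃, its *main copies*. For each triangle T and each b ∈ T, there are further copies private to T: a *neutral copy* b₀ and *probes* b_{αβ}, for α, β ∈ {3/2, 5/2,…, 65/2}. A triple containing one copy of each point of T is *transversal*. Among the main and private copies belonging to T, we make the following marks.

- **R1.** Two copies of one point together with a copy of another point are permitted.
- **R2.** A transversal triple is forbidden if it contains a neutral copy or consists of main copies.
- **R3.** Let a < c be the points of T other than b. The triple {a_i, b_{αβ}, c_j} is forbidden if κ_T(ac)(i−α)(j−β) > 0, and permitted otherwise.

The *working neurons* are the main copies of ±m and all neurons added to the specification later.

- **R4.** Let v be a working neuron, let j ∈ J, and let o, w, o′ be main copies of j, j+½, j+1. Then {o,o′,v} is forbidden, while {o,w,v} and {o′,w,v} are permitted.

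The ruler has O(K) neurons apart from the added working neurons.

**Lemma 3.** *(a) For 0 < ε ≤ 1/(2K), the ruler has a solution whose angles are fixed multiples of ε. In it, the links of R4 at working neurons have angle ε/3, and the links between main copies of −m and m have angles within ε/10 of 2mε.*

*(b) Every solution can be switched so that, for some link angle η, some main copy o of a point of J, and some main copies p, q of −m, m,*

$$\theta(o,v)<\eta\ \text{ for all working }v,\qquad K\eta<\theta(p,q)<\pi-K\eta.$$

**Proof.** (a) Give linked copies of the same point the angle ε/100. Give linked copies u, v of distinct points a, c of a triangle the angle ε(|a−c| + τf(u,v)). Here f will be bounded by an absolute constant, and τ > 0 is a sufficiently small constant. Then R1 and R4 hold by equation 3.2. A transversal triple is forbidden or permitted according as its *excess*, the sum of κ_T f over its sides, is positive or negative.

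On main copies put f(a_i,c_j) = ij − 3000. Their transversal triples have excess at least 3001 − 2·33² > 0. For a probe b = b_{αβ}, choose f(a_i,b) and f(b,c_j) so that the excess of {a_i,b,c_j} is κ_T(ac)(i−α)(j−β). This is possible because (i−α)(j−β) − ij is a function of i plus a function of j. Put f = 0 between probes. On links with a neutral end, let κ_T f be a large constant. Now R2 and R3 hold.

(b) There are four steps.

- *The forbidden triples of one triangle have consistent signs.* Fix T = {a,b,c}. Each link uv between copies of different points lies in a forbidden transversal triple. By R1 and lemma 2, its sign σ_T(uv) does not depend on that triple. Put χ_T(v) = σ_T(a₀v) for copies v of b or c. Put χ_T(u) = σ_T(ub₀)χ_T(b₀) for copies u of a. Apply the product rule to the triples containing a₀, then to those containing b₀, and then to those containing c₀. This gives σ_T(uv) = χ_T(u)χ_T(v) on all these links. So after switching by χ_T, all transversal triples marked forbidden have perimeter above 2π.

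- *The probes compare different triangles.* Since 33 > 2⁵, each point a has two main copies on which χ_T agrees for every T containing a. Call them a and a′, in order of index. For a side ac, let

  $$D(ac)=\theta(a,c)+\theta(a',c')-\theta(a,c')-\theta(a',c).$$

  Let T contain this side. Choose a probe b whose parameters separate the indices of a, a′ and those of c, c′. Switching by χ_T multiplies D(ac) by σ_T(ac). The result equals the sum of the perimeters of abc and a′bc′, minus those of abc′ and a′bc. By R3, its sign is κ_T(ac). Thus sign D(ac) = κ_T(ac)σ_T(ac), and the left side does not depend on T.

- *One switching orients every triangle.* The product of sign D over the sides of any triangle is 1. By the ordering of the triangles, there are signs χ on the points with sign D(ac) = χ(a)χ(c) for all sides. Switch the chosen copies by χ. Then σ_T = κ_T on these copies. In each triangle, the angle of the longest side now exceeds the sum of the other two.

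- *The angles add up.* We continue to name the chosen copies by their points. We have θ(−j−1,j+1) > θ(−j,j+1) > θ(−j,j) + θ(j,j+1). Let η be the minimum of θ(j,j+1) over j ∈ J. Summing on each side of m gives Kη < θ(−m,m) < π − Kη. Let o, w, o′ be the ear attaining the minimum. Since σ(oo′;w) = 1, R4 and lemma 2 give σ(oo′;v) = 1 for every working v. After switching v if necessary, θ(o,v) < η. These last switchings preserve the bounds on θ(−m,m), which are symmetric about π/2. ∎

From now on, solutions are switched as in lemma 3b. Note that η < π/(2K). All constants implied by O(·) are absolute, and in particular independent of K.

## 4 Calibration of Synapses

The ruler lets us copy angles with error O(η).

**Definition 3.** *A label ℓ is a pair p, q of new working neurons, with angle θ_ℓ = θ(p,q). To tie a pair u, v of working neurons to ℓ, add two working neurons f, f′, called relays, and form the sequence p, q, f, f′, u, v. Mark every three consecutive terms permitted. Also mark as permitted every triple consisting of two terms at distance two and a main copy of a point of J.*

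In any solution, terms at distance two have angle below 2η. Four triangle inequalities then give

$$|\theta(u,v)-\theta_\ell|<8\eta. \tag{4.1}$$

Conversely, start from lemma 3a and choose θ_ℓ ∈ [ε, π−ε]. Give terms at distance two the angle ε/3, and give consecutive terms up to u the angle θ_ℓ. The marks of the tie are then met for any θ(u,v) within ε/4 of θ_ℓ. Ties with the same u and ℓ may share their relays. No pair will be tied twice.

A *test* is a set of at most four new working neurons, with all its pairs tied, that is marked permitted or forbidden. Its *nominal matrix* has unit diagonal and off-diagonal entries cos θ_ℓ. A *critical test* consists of two tests with the same labels and opposite marks. By equation 4.1, it forces the smallest eigenvalue of the nominal matrix, and hence its determinant, to be O(η).

Conversely, a positive semidefinite nominal matrix meets a permitted mark once its off-diagonal entries are slightly shrunk. If it is also singular, it meets a forbidden mark once they are slightly expanded.

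A *star* (ℓ₁,…,ℓ_r) is a test with these labels between a center and its leaves, and the label 𝗓 between leaves. Introduce labels 𝗑, 𝖺, 𝗓, 𝗒, 𝗁, 𝗀, 𝖾. Tie every pair consisting of a main copy of −m and a main copy of m to 𝗑. Add the following tests:

1. The triple (𝖺,𝖺,𝖺) is critical, and (𝗑,𝖺,𝖺) is permitted.
2. The four-cycle with sides 𝖺 and diagonals 𝗓 is critical, and the triple (𝖺,𝗓,𝗓) is permitted.
3. The triple (𝗑,𝗓,𝗒) is forbidden, (𝖺,𝗒,𝗒) is permitted, and (𝗒,𝗁,𝗁) is critical.
4. The stars (𝗀,𝗀) and (𝗀,𝗁,𝖾) are critical.

Write ξ_ℓ = cos θ_ℓ.

**Lemma 4.** *Let K exceed a sufficiently large absolute constant.*

*(a) Every solution satisfies*

$$\xi_{\mathsf a}=-\tfrac12+O(\eta),\qquad \xi_{\mathsf z}=O(\eta),\qquad \xi_{\mathsf g}^2=\tfrac12+O(\eta),\qquad \xi_{\mathsf e}^2\ge K\eta/5.$$

*(b) For every 0 < E ≤ 1/10, there is a solution with ξ_𝖺 = −1/2, ξ_𝗓 = 0, ξ_𝗀 = −1/√2, and ξ_𝖾 = −√E. It extends lemma 3a with some ε ≤ E.*

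**Proof.** (a) We use equations 3.2 and 4.1 throughout. First, θ_𝗑 is at distance at least (K−8)η from both 0 and π.

The triple (𝗑,𝖺,𝖺) gives θ_𝖺 > (K−32)η/2 > 24η. The forbidden copy of (𝖺,𝖺,𝖺) can therefore violate only the perimeter inequality. Together with the permitted copy, this gives θ_𝖺 = 2π/3 + O(η).

The triples (𝖺,𝗓,𝗓) and (𝖺,𝗒,𝗒) give ξ_𝗓, ξ_𝗒 ≤ 1/2 + O(η). The four-cycle has nominal eigenvalues 1 + ξ_𝗓 ± 2ξ_𝖺 and 1 − ξ_𝗓. Only 1 + ξ_𝗓 + 2ξ_𝖺 can be near zero, so ξ_𝗓 = O(η).

Whichever inequality (𝗑,𝗓,𝗒) violates, we obtain

$$|\theta_{\mathsf y}-\pi/2|\ge\min(\theta_{\mathsf x},\pi-\theta_{\mathsf x})-O(\eta).$$

Hence |ξ_𝗒| ≥ Kη/2. The nominal determinant of (𝗒,𝗁,𝗁) is (1−ξ_𝗒)(1+ξ_𝗒−2ξ_𝗁²), so ξ_𝗁² = (1+ξ_𝗒)/2 + O(η).

A star has nominal determinant 1 − Σξ_ℓ² + O(η). The two stars thus give ξ_𝗀² = 1/2 + O(η) and ξ_𝖾² = −ξ_𝗒/2 + O(η). Since ξ_𝖾² ≥ 0, the number ξ_𝗒 must be negative, and ξ_𝖾² ≥ Kη/4 − O(η) ≥ Kη/5.

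(b) Take θ_𝗑 = arcsin 2E, ε = θ_𝗑/(2m), θ_𝗒 = π/2 + θ_𝗑, and ξ_𝗁 = −√(1/2 − E). The critical tests have singular positive semidefinite nominal matrices. The three other permitted tests are positive definite. The triple (𝗑,𝗓,𝗒) becomes forbidden when its last angle is slightly increased. ∎

The last inequality in part a says that the error η of all the ties is much smaller than ξ_𝖾². We are free to impose further constraints that make ξ_𝖾 tiny.

## 5 An Example: A Network Requiring Maximal Precision

We need two combinatorial ingredients. Alon and Vũ (1997) proved that the largest absolute value of an entry in the inverse of an invertible s × s zero-one matrix is s^{(1/2+o(1))s}. Permute the rows and columns of an extremal matrix, and negate some columns. For all large s, this gives an invertible matrix M with entries in {0,±1} such that

$$M^{-1}e_1\ge0,\qquad \Lambda:=(M^{-1})_{11}=\max_{i,j}|(M^{-1})_{ij}|\ge2s^{s/3}. \tag{5.1}$$

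The second ingredient is a simple version of a construction of Alon et al. (2012). A matching is *induced* if the graph has no other edges among its vertices.

**Lemma 5.** *Let N = 2^d be sufficiently large, and let s ≤ N^{1/6}. There is a bipartite graph with N vertices on each side that has at least N²/(8s) edge-disjoint induced matchings of 2s edges. Its vertices can be colored with 16s² colors so that no color repeats within any of these matchings.*

**Proof.** Let both sides be {0,1}^d. Join r and c if their Hamming distance is within √d of d/2. By Chebyshev's inequality, there are at least 3N²/4 edges.

Group the edges by the sum r + c ∈ {0,1,2}^d. A group consists of the antipodal pairs of a subcube of dimension D ≤ d/2 + √d. For two of its edges rc and r̃c̃, both cross distances equal D − dist(c,c̃). A cross edge thus requires dist(c,c̃) ≤ 2√d. Each edge therefore conflicts with at most (d+1)^{2√d} others in its group. Greedy coloring divides all edges into 3^d·2^{o(d)} induced matchings.

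Cut these matchings into pieces of 2s edges. This discards o(N²) edges and leaves at least N²/(4s) pieces. Under a random vertex coloring, each piece has distinct colors with probability at least 1/2. Some coloring therefore works for half of the pieces. ∎

**The network.** Let s be large, and let N ≥ s⁶ be a power of two. Start from section 4 with K = K₁s⁶, where K₁ is a large absolute constant. Add the vertices of two copies of the graph in lemma 5 as working neurons, using disjoint sets of colors for the two copies. Call these neurons *terminals*.

Give each right terminal c a *companion* neuron c′. Each matching edge rc defines a *gain* (r,c,c′). Add two more gains, denoted ∘ and ∗, on new neurons whose four terminals have four new colors. Finally, add one *hub* neuron for each pair of distinct colors, and two *cap* neurons, left and right.

For every gain, mark as permitted the set consisting of its three neurons and the two caps.

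Given gains (r_i,c_i,c_i′) for 1 ≤ i ≤ l, their *cycle* is the set consisting of their neurons, the neurons of ∗, and the hubs for the colors of the pairs

$$(r_*,r_1),\ (c_1,r_2),\ \dots,\ (c_{l-1},r_l),\ (c_l,c_*).$$

Choose a sequence of R = ⌈N²/(8s)⌉ distinct matchings, alternating between the two copies of the graph. Name the gains in each matching P₁,…,P_s, Q₁,…,Q_s. The *input* of the first matching is ∘. The input of every later matching is the gain P₁ of its predecessor. For each matching and each i ≤ s, mark two cycles forbidden:

- The cycle of Q_i and all P_j with M_ij = 1.
- The cycle of Q_i, all P_j with M_ij = −1, and, if i = 1, the input.

Within the sets just marked, tie pairs as follows. A hub and a terminal of one of its two colors are tied to 𝖺. A cap and a terminal on its side are tied to 𝗀. The pairs rc and rc′ of a gain are not tied, except that r_∘c′_∘ is tied to 𝖺 and r_∗c_∗ is tied to 𝖾. All other pairs are tied to 𝗓. Relays are shared.

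These instructions are consistent. The matchings are induced, and the input of a matching lies outside its copy of the graph. So a pair tied to 𝗓 is never the pair rc or rc′ of a gain. Also, the terminals of a cycle have distinct colors, so each of its hubs is tied by 𝖺 to exactly two of them.

**The quadratic form.** Give each gain two parameters δ, γ ≥ 0. The *ideal matrix* of one of the sets just marked has unit diagonal and the following other entries: −δ/2 on rc, −γ/√2 on rc′, −1/2 between a hub and its terminals, −1/√2 between a cap and its terminal, and zero elsewhere. Put x = √2·y on hubs and terminals, and x = y on the other neurons. The ideal quadratic form in x is

$$\sum_{h\sim t}(y_h-y_t)^2+\sum_{\text{gains}}\Big[(y_c-\delta y_r)^2+(y_{c'}-\gamma y_r)^2+(1-\delta^2-\gamma^2)y_r^2\Big], \tag{5.2}$$

where h ∼ t runs over hubs and caps paired with their terminals.

**Lemma 6.** *This specification has a solution. In every solution,*

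$$\eta\le\exp\!\big(2-\tfrac23s^{N^2/24}\big).$$

**Proof.** For each gain, write L = −ln δ.

- *A solution exists.* Put L(∘) = (ln 2)/2. In each matching in turn, put (L(P_j))_j = L(input)·M⁻¹e₁, which is nonnegative. For each i, the two cycles then have equal sums of L over their gains other than Q_i and ∗. Take L(∗) very large, and choose each L(Q_i) ≥ 0 to bring both sums up to L(∗). Put γ = √(1−δ²) for every gain, and apply lemma 4b with E = δ_∗²/4.

  Every marked cycle now satisfies δ₁⋯δ_l = δ_∗. The form in equation 5.2 therefore vanishes at a vector that is positive on its hubs and terminals. Making the entries between hubs and their terminals slightly more negative makes all these cycles forbidden.

  Next, multiply the entries between caps and their terminals by 1 − ν, for a small ν > 0. This replaces (y_h−y_t)² by (1−ν)(y_h−y_t)² + ν(y_h²+y_t²), so the sets containing the caps become positive definite. Both changes can be kept within the tolerance of the ties.

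- *In every solution, the gains are nearly bounded by 1.* Define δ = 2|C_rc| and γ = √2|C_rc′|. In a set containing the caps, the pairs not tied to 𝗓 form a tree, so switching can make their entries nonpositive. By lemma 4a, the matrix then differs from the ideal one by O(η) in each entry. Evaluate equation 5.2 with y_r = 1 and all squared differences zero. This gives

  $$\delta^2+\gamma^2\le1+O(\eta). \tag{5.3}$$

  In particular, γ_∘² = 1/2 + O(η) implies L(∘) ≥ 1/3.

- *Forbidden cycles force products.* A marked cycle has O(s) neurons and supports a unit vector x with xᵀCx < 0. The ideal form at |x| is at most xᵀCx + O(sη). Let y correspond to |x|. By equation 5.3, every squared difference in equation 5.2 is O(sη).

  Follow the cycle from r_∗. Each coordinate of y equals y_{r_∗} times a product of gain parameters, with error O(s√(sη)). These products are O(1), since sη ≤ 1. Some coordinate of y is Ω(s^{−1/2}), and the error is much smaller than this because η < π/(2K). Hence y_{r_∗} = Ω(s^{−1/2}). Comparing the two routes from r_∗ to c_∗ gives

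  $$|\delta_1\cdots\delta_l-\delta_*|=O(s^2\sqrt\eta).$$

  Lemma 4a and equation 4.1 give δ_∗ ≥ √(Kη)/2. The relative error is therefore O(s²/√K). For K₁ large enough, all the δ_i are positive and

  $$|L_1+\dots+L_l-L(*)|\le\frac1{12s}. \tag{5.4}$$

- *Each matching amplifies its input.* Subtract the two instances of equation 5.4 for each i. The vector u = (L(P_j))_j satisfies

  $$\|Mu-L(\text{input})\,e_1\|_\infty\le\frac1{6s}.$$

  By equation 5.1, L(P₁) ≥ Λ(L(input) − 1/6). This is at least (Λ/2)L(input) whenever L(input) ≥ 1/3. In the last matching, therefore, L(P₁) ≥ (Λ/2)^R/3 ≥ s^{N²/24}/3.

  This gain occurs in a marked cycle, and every L is at least −O(η). Equation 5.4 gives L(∗) ≥ s^{N²/24}/3 − 1. Finally, η ≤ 4δ_∗²/K ≤ e^{−2L(∗)}. ∎

**Proof of theorem 1.** For an absolute constant c₁, the specification has at most c₁(N + s⁶) neurons, and every pairwise linked set has at most c₁s⁶. Indeed, such a set contains at most two relays, at most one terminal of each color, and at most one companion for each color. All remaining neurons number O(s⁶).

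Take s = ⌊(k/(4c₁))^{1/6}⌋, and let N be the largest power of two not exceeding n/(2c₁). Then N ≥ s⁶. Add unlinked neurons until there are n − 1, and apply equation 3.1 to a solution. The resulting inhibitory network stores a family Δ of sets of size at most k.

Any symmetric network storing Δ respects the specification. Normalize max A_ii = 1, and let μ be the smallest of 1 and the numbers |λ_min(A_S)| for forbidden S. Apply lemma 6 to the solution given by lemma 1. Since η is the angle of a link,

$$\mu/3\le1-|\cos\eta|\le\eta^2/2.$$

As s = k^{Ω(1)} and N = Ω(n), statement 1 follows.

For statement 2, suppose that all weights have bit length at most b. They have a common denominator q ≤ 2^{bn²}. The integer matrix qA_S has norm 2^{O(bn²)}, and the product of its nonzero eigenvalues is a nonzero integer. Every nonzero eigenvalue of A_S thus has absolute value at least 2^{−O(bn³)}. Since max A_ii ≤ 2^{b+1}, statement 1 gives bn³ ≥ k^{Ω(n²)}. Decreasing c₀ and increasing k₀ completes the proof. ∎

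## 6 Discussion

Theorems 1 and 2 show that exact storage of permitted sets can require essentially as much precision as general results on polynomial inequalities allow. Most of this precision carries no information about the memories. A family is determined by the signs of 2ⁿ principal minors, so Warren's (1968) bound leaves only 2^{O(n³)} storable families. That is O(n) bits of information per synapse, against the n^{Ω(n²)} bits that some weight may need.

Statement 1 of theorem 1 does not depend on how weights are written down. In any symmetric network storing the hard family, lowering all self-couplings by a doubly exponentially small fraction of max A_ii makes a forbidden set permitted.

The bit bounds are the same if permitted sets are defined by asymptotic stability, as in Curto et al. (2013). The networks constructed in theorem 2 store the same family under both definitions. Conversely, if a b-bit network stores Δ under the stricter definition, then subtracting a suitable 2^{−O(bn³)}I from A gives one that stores Δ under definition 1.

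These are worst-case results about exact storage. They do not address typical families, or storage that tolerates spurious permitted sets. Our constant k₀ is very large, and we have not determined the smallest k for which exponential bit length is needed.

## Appendix: Deciding Whether a Family Can Be Stored

The class ∃ℝ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

**Theorem 3.** *There is an absolute constant k₁ for which the following problem is ∃ℝ-complete: given the full list of a hereditary family of sets of size at most k₁, decide whether a symmetric network stores it. The problem remains ∃ℝ-hard if the network must be convergent or inhibitory.*

**Proof.** For membership, guess A, a Gram factorization of each listed submatrix, and a negative direction for each unlisted set obtained by adding one neuron to a listed set.

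For hardness we use two results. Solvability in [1/2,2]^r of a system of equations of the forms x = 1, x + y = z, and xy = 1 is ∃ℝ-complete (Abrahamsen, Adamaszek, & Miltzow, 2018). If such a system of size t has no solution, the sum of its squared residuals is at least 2^{−2^{O(t)}} throughout the box (Jeronimo, Perrucci, & Tsigaridas, 2013, theorem 1).

- *The specification.* Start from section 4, with K a large constant and with no relays shared. Call ξ_ℓ² the *value* of a label ℓ. Up to errors O(η), critical stars express X + Y = 1 and X + Y + Z = 1 for values, and permitted stars express X + Y ≤ 1. A critical path on four neurons, with edge values X, Y, Z and all other pairs tied to 𝗓, expresses Y = (1−X)(1−Z).

  Using auxiliary labels for complements, we can thus express sums, products, and inequalities. The label 𝗀 supplies the constants 1/2,…,1/64. Represent each unknown x by a value X = x/8. Impose 1/16 ≤ X ≤ 1/4 and the rescaled equations. Also impose Y₀ = 1/4 and Y_{i+1} = Y_i² for i < H, where Y_H is the value of 𝖾 and H is a large constant times t.

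- *Equivalence.* If the system is solvable, lemma 4b with E = 4^{−2^H} extends to a solution of the specification. We take all new ξ_ℓ negative. Their values lie in [E, 1−E], so their angles are admissible for ties.

  Conversely, in any solution, induction gives Y_i ≤ 4^{−2^i} + O(η) uniformly in i, because squaring is a contraction on [0,1/3]. Lemma 4a then gives η ≤ 4^{−2^H}. Moving the numbers 8X to the nearest point of the box leaves residuals O(η). By the gap bound, the system is solvable.

- *The full family.* It remains to compute the family stored by equation 3.1 without knowing a solution of the system. In the solution just described, each link is either *short*, with angle ε times one of finitely many constants, or *long*, with angle at least π/2 − ε. The kind of each link, and its constant if it is short, are determined by the specification. Only pairwise linked sets S need to be considered, and they have bounded size.

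  If all links of S are short, there are finitely many possible patterns of angles. The principal minors are analytic in ε. So the status of S and of S ∪ {0} is constant for all sufficiently small ε, and can be read from a fixed finite table.

  Suppose that S has a long link. If S contains a neuron that is not working, that neuron has angle ε/3 to both ends of the link. Then S and S ∪ {0} are forbidden. Otherwise, S lies in a test or in three consecutive terms of a tie. In this case both S and S ∪ {0} are permitted, except that S ∪ {0} is forbidden when S is an entire forbidden test.

  To check the last claim, note that the nominal matrix of each forbidden test is positive semidefinite, with kernel spanned by a vector that has no zero entry and has nonzero sum. For (𝗑,𝗓,𝗒), this holds because it is the Gram matrix of three pairwise nonparallel unit vectors in a plane. For the other tests, it follows from the Perron–Frobenius theorem. With small enough perturbations, every proper principal submatrix of C_S is therefore positive definite, and so is (2·**11**ᵀ + C_S)/3.

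These rules define a hereditary family in polynomial time for every instance, and any network storing it respects the specification. If the system is solvable, an inhibitory network stores the family. If any symmetric network stores it, lemma 1 gives a solution of the specification, so the system is solvable. ∎

## References

- Abrahamsen, M., Adamaszek, A., & Miltzow, T. (2018). The art gallery problem is ∃ℝ-complete. In *Proceedings of the 50th ACM Symposium on Theory of Computing* (pp. 65–73).
- Alon, N., Moitra, A., & Sudakov, B. (2012). Nearly complete graphs decomposable into large induced matchings and their applications. In *Proceedings of the 44th ACM Symposium on Theory of Computing*. arXiv:1111.0253.
- Alon, N., & Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory A*, *79*, 133–160.
- Basu, S., Pollack, R., & Roy, M.-F. (1996). On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, *43*, 1002–1045.
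- Boege, T., Selover, J., & Zubkov, M. (2024). Sign patterns of principal minors of real symmetric matrices. arXiv:2407.17826.
- Curto, C., Degeratu, A., & Itskov, V. (2013). Encoding binary neural codes in networks of threshold-linear neurons. *Neural Computation*, *25*, 2858–2903.
- Goodman, J. E., Pollack, R., & Sturmfels, B. (1989). Coordinate representation of order types requires exponential storage. In *Proceedings of the 21st ACM Symposium on Theory of Computing* (pp. 405–410).
- Hahnloser, R. H. R., Seung, H. S., & Slotine, J.-J. (2003). Permitted and forbidden sets in symmetric threshold-linear networks. *Neural Computation*, *15*, 621–638.
- Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, *7*, 484–492.
- Jeronimo, G., Perrucci, D., & Tsigaridas, E. (2013). On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, *23*, 241–255.
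- Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Lecture Notes in Mathematics* (Vol. 1346, pp. 527–543). Springer.
- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, *133*, 167–178.
- Xie, X., Hahnloser, R. H. R., & Seung, H. S. (2002). Selectively grouping neurons in recurrent networks of lateral inhibition. *Neural Computation*, *14*, 2627–2646.
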